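# A sharp comparison of the ReLU and Hölder integral probability metrics in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ReLU integral probability metric (IPM) compares two distributions on the unit ball of $\mathbb R^d$ through single ReLU neurons. Park, Kim, Kong and Kim showed that a ReLU-IPM of size $\epsilon$ forces the $\beta$-Hölder IPM to be at most $c(d,\beta)\epsilon^{2\beta/(d+3)}$ when $\beta<(d+3)/2$, with an unspecified constant. We determine the best possible bound jointly in $d$ and $\epsilon$, up to factors depending only on $\beta$. For $1<\beta<(d+3)/2$ it is
$$
d^{-\beta/2}\,\epsilon^{\frac{2\beta}{d+3}}+\min\{d,\log(e/\epsilon)\}^{-(\lceil\beta\rceil-1)/2}\,\epsilon^{\frac{4\beta}{d+3}}.
$$
It follows that the ReLU-IPM controls the Hölder-IPM uniformly in the dimension exactly when $\beta>1$. We also settle the critical case $\beta=(d+3)/2$, and show that away from it $c(d,\beta)$ can be replaced by an absolute constant. As applications, we obtain guarantees for covariate balancing and fair representation learning with no restriction on the dimension.

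## 1 Introduction

Many learning algorithms work by making two distributions close. A standard measure of closeness is the *integral probability metric* (Müller, 1997) of a discriminator class $\mathcal F$,
$$
d_{\mathcal F}(\mathcal P,\mathcal Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(\mathcal P-\mathcal Q)\Big|.
$$
Small classes are easy to estimate and optimize over, whereas statistical guarantees usually involve large ones. It is therefore useful to know how well a small class controls a large one.

Park et al. (2025) introduced the ReLU-IPM, whose discriminators are single neurons. Their main theorem states that, for distributions on the unit ball and $\beta\neq(d+3)/2$,
$$
d_{\mathcal H_d^\beta}(\mathcal P,\mathcal Q)\le c(d,\beta)\,d_{\mathcal F_{\rm ReLU}}(\mathcal P,\mathcal Q)^{\min\{1,\,2\beta/(d+3)\}},\tag{1}
$$
where $\mathcal H_d^\beta$ is the Hölder unit ball. They also proved that the empirical ReLU-IPM converges at the rate $n^{-1/2}$ in every dimension. However, (1) does not transfer this advantage to Hölder discriminators. Its constant is unspecified, and $n^{-\beta/(d+3)}$ does not tend to zero once $d$ is of order $\log n$.

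In this paper we replace (1) by a bound of the correct order for every dimension and every value of the ReLU-IPM (Theorem 1). For $1<\beta<(d+3)/2$ it has two terms. The first has the exponent of (1) and a constant that decays like $d^{-\beta/2}$. The second has twice that exponent and is attained by distributions near the boundary of the ball. A consequence is the optimal dimension-free inequality
$$
d_{\mathcal H_d^\beta}(\mathcal P,\mathcal Q)\le C_\beta\big(\log(e/\epsilon)\big)^{-(\lceil\beta\rceil-1)/2}
\qquad\text{whenever }d_{\mathcal F_{\rm ReLU}}(\mathcal P,\mathcal Q)\le\epsilon\le1.
$$
We further prove that (1) holds with a single absolute constant whenever $|\beta-(d+3)/2|\ge1/2$ (Theorem 2). No assumption is placed on $\mathcal P$ or $\mathcal Q$.

Section 2 reviews earlier comparisons, and Section 3 states our results. Sections 4 and 5 apply them to causal inference and fair representation learning. Section 6 concludes. The proofs are in the appendices.

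**Notations.** We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, and $\mathbb B^d$, $\mathbb S^{d-1}$ for the closed unit ball and the unit sphere. The order of a multi-index $\alpha$ is $|\alpha|$, and $a\wedge b=\min\{a,b\}$. Throughout,
$$
k=\lceil\beta\rceil-1,\qquad s=\beta-k\in(0,1],\qquad \tau=\frac{d+3}{2},\qquad L=\log(e/\epsilon).
$$
The letters $C,c$ denote positive absolute constants that may change between occurrences. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ **depend only on $\beta$**.

## 2 Review of existing comparison results

**Approximation by shallow networks.** Inequality (1) is deduced from the norm-constrained approximation theorem of Yang and Zhou (2025), which builds on Bach (2017). Mao, Siegel and Xu (2026) showed that the Sobolev space $H^{(d+3)/2}$ embeds in the ReLU variation space. Maiale (2026, Section 5) proved that the Yang–Zhou rate is sharp for shallow networks in each fixed dimension $d\ge2$. Thus the optimality of the exponent in (1) is already known in dual form. Park and Kim (2026) carried (1) over to a larger family of neurons. The constants in these results depend on $d$.

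**Quantitative Cramér–Wold theorems.** Bobkov and Götze (2024) bounded the 1-Wasserstein distance on the ball by the power $2/(d+2)$ of its max-sliced version. They later treated Zolotarev distances (Bobkov and Götze, 2025). Niles-Weed and Shkrob (2026) showed that $2/(d+2)$ is optimal, and Zighem (2026) found the optimal exponents for all finite Wasserstein orders. These power-type bounds degenerate as $d\to\infty$, even when their constants are dimension-free. We share with this literature the use of Plancherel's theorem in polar coordinates. Multiscale smoothing and oscillations with curved phases also appear in Zighem (2026).

**High-dimensional approximation.** The choice of smoothness norm is known to decide whether a problem suffers from the curse of dimensionality (Hinrichs et al., 2014; Vybíral, 2014). Logarithmic preasymptotic rates are known for Sobolev embeddings (Kühn, Mayer and Ullrich, 2016). We are not aware of a previous sharp joint estimate, or a dimension-free modulus, for the comparison studied here.

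## 3 Sharp comparison of the ReLU-IPM and the Hölder-IPM

### 3.1 Definition

We use the classes of Park et al. (2025) on the domain $\mathbb B^d$. The ReLU class is
$$
\mathcal F_{\rm ReLU}=\{x\mapsto(\theta\cdot x+b)_+:\theta\in\mathbb S^{d-1},\ |b|\le1\},
$$
and $\mathcal H_d^\beta$ is the unit ball of the norm
$$
\|f\|_{\mathcal H_d^\beta}=\sum_{|\alpha|\le k}\sup_{\mathbb B^d}|\partial^\alpha f|+\sum_{|\alpha|=k}[\partial^\alpha f]_s,
\qquad [g]_s=\sup_{x\ne y\in\mathbb B^d}\frac{|g(x)-g(y)|}{|x-y|^s}.
$$
The best bound on the Hölder-IPM in terms of the ReLU-IPM is the modulus
$$
\omega_{d,\beta}(\epsilon)=\sup\big\{d_{\mathcal H_d^\beta}(\mathcal P,\mathcal Q):d_{\mathcal F_{\rm ReLU}}(\mathcal P,\mathcal Q)\le\epsilon\big\},
$$
where $\mathcal P$ and $\mathcal Q$ range over the probability measures on $\mathbb B^d$.

### 3.2 Theoretical studies of the modulus

Our main result determines the modulus in all cases. Its proof is given in Appendices B.2–B.5.

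**Theorem 1 (Sharp comparison in every dimension).** *Let $\beta>0$. The following hold for all $d\in\mathbb N$ and $0<\epsilon\le1$, with constants depending only on $\beta$.*

1. *If $\beta\le1$, then $\omega_{d,\beta}(\epsilon)\asymp\epsilon^{2\beta/(d+3)}$.*
2. *If $1<\beta<(d+3)/2$, then*
$$
\omega_{d,\beta}(\epsilon)\asymp d^{-\beta/2}\,\epsilon^{\frac{2\beta}{d+3}}+\big(d\wedge\log(e/\epsilon)\big)^{-k/2}\,\epsilon^{\frac{4\beta}{d+3}}.
$$
3. *If $\beta=(d+3)/2$, then $\omega_{d,\beta}(\epsilon)\asymp\epsilon$ for odd $d$, and $\omega_{d,\beta}(\epsilon)\asymp\epsilon\sqrt{\log(e/\epsilon)}$ for even $d$.*
4. *If $\beta>(d+3)/2$, then $\omega_{d,\beta}(\epsilon)\asymp\epsilon$.*

Part 2 is the central statement. It describes three regimes.

| Range of $\log(1/\epsilon)$ | Order of $\omega_{d,\beta}(\epsilon)$ |
|---|---|
| up to $d$ | $(\log(e/\epsilon))^{-k/2}$ |
| from $d$ to $\frac{s}{4\beta}(d+3)\log d$ | $d^{-k/2}\epsilon^{4\beta/(d+3)}$ |
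| beyond both | $d^{-\beta/2}\epsilon^{2\beta/(d+3)}$ |

In high dimensions, the exponent of (1) is therefore the relevant one only when $\epsilon$ is superexponentially small in $d$. Part 3 is the case that (1) leaves out. Its upper bounds also follow from the approximation results of Section 2. The lower bound shows that the logarithm is needed in every even dimension.

**Corollary 1 (Dimension-free modulus).** *For $\beta>0$ and $0<\epsilon\le1$,*
$$
\sup_{d\in\mathbb N}\omega_{d,\beta}(\epsilon)\asymp\big(\log(e/\epsilon)\big)^{-k/2}.
$$
*In particular, the left side tends to zero with $\epsilon$ if and only if $\beta>1$.*

The next theorem is uniform in $\beta$ as well, so it also strengthens (1) in the smooth regime. It is proved in Appendix B.1.

**Theorem 2 (An absolute constant).** *There is an absolute constant $C$ such that, for all $d\in\mathbb N$, all positive $\beta\ne\tau$, and all probability measures $\mathcal P,\mathcal Q$ on $\mathbb B^d$,*
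$$
d_{\mathcal H_d^\beta}(\mathcal P,\mathcal Q)\le\frac{C}{1\wedge|\beta-\tau|}\;d_{\mathcal F_{\rm ReLU}}(\mathcal P,\mathcal Q)^{1\wedge(\beta/\tau)}.
$$

**Remark 1.** The dimension-free modulus relies on the sums over $\alpha$ in the norm of Park et al. (2025). If these are replaced by maxima, the example of Proposition 4 with fixed $h$ shows that no such modulus exists. The two norms differ by a factor of at most $2\binom{d+k}{k}$. For fixed $\beta$, our upper bounds therefore hold for the maximum norm at the cost of a polynomial in $d$.

## 4 Application 1: Estimation of causal effects

Let $(X_i,T_i,Y_i)$, $i\le n$, be independent copies of a covariate $X\in\mathbb B^d$, a binary treatment $T$ and an outcome $Y=Y(T)$. We assume that the potential outcomes are independent of $T$ given $X$. We also assume that $\eta<\pi(X)=\mathbb P(T=1\mid X)<1-\eta$ and that $\mathbb E[Y(t)^2\mid X]\le M$ for $t=0,1$.

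Let $n_0,n_1$ be the group sizes and fix $K\ge\eta^{-2}$. The ReLU-CB estimator of Park et al. (2025) chooses control weights $\hat w_i\in[0,K/n_0]$, summing to one, that minimize the ReLU-IPM between the weighted controls and the treated sample. It estimates $\mathrm{ATT}=\mathbb E[Y(1)-Y(0)\mid T=1]$ by
$$
\widehat{\rm ATT}=\frac1{n_1}\sum_{T_i=1}Y_i-\sum_{T_i=0}\hat w_iY_i.
$$

**Corollary 2.** *Fix $\beta,\eta,K,M$, and let the dimension $d=d_n$ and the distribution vary arbitrarily with $n$. If $m_0=\mathbb E[Y(0)\mid X=\cdot\,]$ belongs to $\mathcal H_d^\beta$, then*
$$
\widehat{\rm ATT}-{\rm ATT}=O_p\big(\omega_{d,\beta}(n^{-1/2})\big)=O_p\big((\log n)^{-k/2}\big).
$$

For $\beta>1$ the estimator is thus consistent however fast the number of covariates grows. The proof is in Appendix B.6.

## 5 Application 2: Fair representation learning

Let $R\in\mathbb B^d$ be a learned representation and $S$ a binary sensitive attribute. The mean demographic parity gap of a prediction head $g$ is
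$$
\big|\mathbb E[g(R)\mid S=0]-\mathbb E[g(R)\mid S=1]\big|.
$$
Its supremum over $g\in\mathcal H_d^\beta$ is the Hölder-IPM between the two conditional laws of $R$. Corollary 1 therefore gives the following.

**Corollary 3.** *If the two conditional laws of $R$ are within $\epsilon\le1$ in the ReLU-IPM, then every $g\in\mathcal H_d^\beta$ has gap $\lesssim(\log(e/\epsilon))^{-k/2}$. No bound of smaller order holds for all representation dimensions.*

## 6 Conclusion

We have found the exact order, in both the dimension and the accuracy, at which single ReLU neurons control Hölder discriminators. Two questions remain open. First, the constants in Theorem 1 depend on $\beta$, and we do not know the exact order when $\beta$ grows with $d$. Second, one of the two terms comes from the boundary of the ball, and other convex domains may behave differently.

## Appendix A. Definitions and auxiliary lemmas

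In the upper bounds we fix $f\in\mathcal H_d^\beta$ and $\nu=\mathcal P-\mathcal Q$ with $d_{\mathcal F_{\rm ReLU}}(\mathcal P,\mathcal Q)\le\epsilon$. We write $T_x$ for the Taylor polynomial of $f$ of degree $k$ at $x$. For $|\alpha|=k$ we put $a_\alpha=[\partial^\alpha f]_s$, so that $\sum a_\alpha\le1$. Taylor's formula gives, for $x,y\in\mathbb B^d$,
$$
|f(y)-T_x(y)|\le|y-x|^s\sum_{|\alpha|=k}a_\alpha\frac{|(y-x)^\alpha|}{\alpha!}\le|y-x|^s\,|y-x|_\infty^k.\tag{2}
$$
The density of $N(0,\sigma^2I_d)$ is $\varphi_\sigma$, and $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu$. The volume of $2\mathbb B^d$ and the area of $\mathbb S^{d-1}$ are at most $C^dd^{-d/2}$.

In the lower bounds we use that every signed measure on $\mathbb B^d$ with mass zero and total variation at most 2 is a difference of two probability measures.

**Lemma 1.** *Shrinking both measures by a common dilation, or embedding them in a higher dimension, does not increase their ReLU-IPM. The modulus is nondecreasing in $d$ and $\epsilon$. Moreover, $\omega_{d,\beta}(A\epsilon)\le A\,\omega_{d,\beta}(\epsilon)$ for $A\ge1$, and $\omega_{d,\beta}(\epsilon)\ge\epsilon/3$ for $\epsilon\le1$.*

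*Proof.* On $\mathbb B^d$, the function $(\theta\cdot x+b)_+$ vanishes if $b<-1$, and differs by a constant from $(\theta\cdot x+1)_+$ if $b>1$. Hence $|\int(w\cdot x+b)_+d\nu|\le|w|\epsilon$ for all $w$ and $b$, which proves the first claim. Adding dummy variables preserves the Hölder norm, so the modulus is monotone in $d$. For the last two claims, replace $\nu$ by $\nu/A$, and test $\delta_{\epsilon e_1}-\delta_0$ against $x_1/3$. ∎

**Lemma 2.** *For $g\in C^2[-1,1]$, $\theta\in\mathbb S^{d-1}$ and $0<\sigma\le1$,*
$$
\Big|\int g(\theta\cdot x)\,d\nu\Big|\le\epsilon\Big(|g'(-1)|+\int_{-1}^1|g''|\Big),\tag{3}
$$
$$
\int_{\mathbb R^d}|\hat\nu(\xi)|^2(1+|\xi|)^{-2\tau}d\xi\le C^dd^{-d/2}\epsilon^2,\tag{4}
$$
$$
\|\varphi_\sigma*\nu\|_2\le C^d\sigma^{-\tau}\epsilon.\tag{5}
$$

Inequality (4) is the dual of the embedding of Mao, Siegel and Xu (2026), with its constant tracked.

*Proof.* Let $r(u)=\int(\theta\cdot x-u)_+d\nu$, so $|r|\le\epsilon$. Taylor's formula at $-1$ gives
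$$
\int g(\theta\cdot x)\,d\nu=g'(-1)r(-1)+\int_{-1}^1g''(u)r(u)\,du,
$$
and (3) follows. Taking $g(u)=e^{-itu}$ and applying Plancherel's theorem to $r\mathbb I_{[-1,1]}$, we get
$$
\int_0^\infty|\hat\nu(t\theta)|^2(1+t)^{-4}dt\le C\epsilon^2.
$$
Since $t^{d-1}\le(1+t)^{2\tau-4}$, integration over $\theta$ gives (4). Finally, $\sup_{t\ge0}(1+t)^\tau e^{-\sigma^2t^2/2}\le C^dd^{d/4}\sigma^{-\tau}$, so (4) implies (5). ∎

**Lemma 3.** *The function $f$ has an extension, still denoted $f$, supported in $2\mathbb B^d$, such that $D^jf$ is bounded for $j\le k$ and $D^kf$ is $s$-Hölder, in operator norm and with constants $\lesssim1$. Let $\rho$ be a finite signed measure with $M_\rho=\int|z|^\beta d|\rho|<\infty$ that annihilates the polynomials of degree at most $k$. Then*
$$
\|\rho*f\|_\infty\lesssim M_\rho,\qquad\|\rho*f\|_2\lesssim C^dd^{-d/4}M_\rho.
$$

*Proof.* On the ball, the operator norm of $D^jf$ is at most $j!\sum_{|\alpha|=j}|\partial^\alpha f|$, and the same bound applies to increments.

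We use the reflection of Hestenes (1941). Choose $c_1,\dots,c_{k+1}$ with $\sum_lc_l(-l)^j=1$ for $0\le j\le k$. For $\theta\in\mathbb S^{d-1}$ and $0<t\le1/(4k+4)$, set
$$
f((1+t)\theta)=\sum_lc_lf((1-lt)\theta).
$$
Derivatives up to order $k$ match on the sphere. Multiply by a smooth radial cutoff that equals 1 on the ball and vanishes for $t\ge1/(8k+8)$. The derivatives of $|y|$ and $y/|y|$ on $\{|y|\ge1\}$ have operator norms bounded independently of $d$. The chain rule now gives the first claim.

The Taylor remainder $f(x-z)-T_x(x-z)$ is $\lesssim|z|^\beta$ in absolute value, and vanishes unless $x\in2\mathbb B^d\cup(z+2\mathbb B^d)$. Integrating it against $\rho(dz)$ and using Minkowski's inequality gives both bounds. ∎

**Lemma 4.** *For $A\in C_c^\infty(\mathbb R^d)$, $N>0$ and every affine hyperplane $\Pi$,*
$$
\Big|\int_\Pi e^{i|x|^2/(2N)}A(x)\Big|\le N^{(d-1)/2}\|\hat A\|_1.
$$

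*Proof.* This is the usual dispersive estimate. Insert a factor $e^{-\delta|x|^2}$ and write $A=(2\pi)^{-d}\int\hat A(\xi)e^{i\xi\cdot x}d\xi$. Each resulting Gaussian integral over $\Pi$ has modulus at most $(2\pi N)^{(d-1)/2}$. Let $\delta\downarrow0$. ∎

## Appendix B. Proofs of theoretical results

### B.1 Proof of Theorem 2

The Hölder-IPM is at most 2, so we may assume $0<\epsilon\le1$. In this proof, $B_k$ denotes any quantity of the form $C^{k+1}/\sqrt{k!}$. Such a quantity is bounded by an absolute constant.

**Step 1: the Taylor polynomial at the origin.** Write $x^\alpha=x_{i_1}\cdots x_{i_n}$ with $n\ge1$, and let $m=\max_i\alpha_i$. For independent random signs $\varsigma_j$ and $w=\sum_j\varsigma_je_{i_j}$, polarization gives
$$
x^\alpha=\frac1{n!}\mathbb E[\varsigma_1\cdots\varsigma_n(w\cdot x)^n],\qquad|w|^2\le nm.
$$
By (3),
$$
\Big|\int\frac{x^\alpha}{\alpha!}\,d\nu\Big|\le\frac{3n(nm)^{n/2}}{n!\,m!}\,\epsilon\le\frac{3ne^n(m/n)^{n/2}}{m!}\,\epsilon.
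$$
The last factor is at most $3ne^{-n}$ if $m\le e^{-4}n$, and at most $3ne^n/\lceil e^{-4}n\rceil!$ otherwise. Both are bounded. Hence $|\int T_0\,d\nu|\le C\epsilon$.

**Step 2: an approximate extension.** For $y\in\mathbb R^d$, let $y'$ be its nearest point in $\mathbb B^d$, and put $F(y)=T_{y'}(y)-T_0(y)$. Then $F=f-T_0$ on the ball. For $x\in\mathbb B^d$,
$$
T_{y'}(y)-T_x(y)=\sum_{|\gamma|\le k}\frac{(y-y')^\gamma}{\gamma!}\,\partial^\gamma(f-T_x)(y').
$$
Apply the first inequality of (2) to each $\partial^\gamma f$, and set $z_i=|y_i-y_i'|+|y_i'-x_i|$. By the binomial theorem, the sum is bounded by $|y'-x|^s\sum a_\alpha z^\alpha/\alpha!$. We have $|y'-x|\le|y-x|$ and $|z|\le2|y-x|$, and the multinomial theorem gives $z^\alpha/\alpha!\le|z|^k/\sqrt{k!}$. Thus
$$
|F(y)-(T_x-T_0)(y)|\le B_k|y-x|^\beta\qquad(x\in\mathbb B^d,\ y\in\mathbb R^d).\tag{6}
$$

**Step 3: kernels.** Let $\phi$ be the probability density proportional to $(1-|x|^2)_+^{3/2}$, and let $\phi_h=h^{-d}\phi(\cdot/h)$. Its Fourier transform is
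$$
\hat\phi(\xi)=\Gamma(\tau+1)(2/|\xi|)^\tau\mathcal J_\tau(|\xi|),
$$
where the Bessel function satisfies $|\mathcal J_\tau|\le1$. Also $|\hat\phi|\le1$. For $h\le1$ it follows that $(1+|\xi|)^\tau|\hat\phi(h\xi)|\le C^dd^{d/2}h^{-\tau}$. Since $\phi_h*\nu$ is supported in $2\mathbb B^d$, the Cauchy–Schwarz inequality and (4) give
$$
\|\phi_h*\nu\|_1\le C^dh^{-\tau}\epsilon.\tag{7}
$$

Take the nodes $t_i=(k+2+i)/(2k+2)\in(1/2,1]$ for $0\le i\le k$, and the Lagrange weights $\lambda_i=\prod_{j\ne i}t_j/(t_j-t_i)$. Then $\sum|\lambda_i|\le(4k+4)^k/k!\le C^{k+1}$. The even kernel $K_j=\sum_i\lambda_i\phi_{t_i2^{-j}}$ is supported in $2^{-j}\mathbb B^d$ and reproduces polynomials of degree at most $k$. By (6):

- $|F-K_J*K_J*F|\le B_k2^{-J\beta}$ on $\mathbb B^d$;
- $|(K_j-K_{j-1})*F|\le B_k2^{-j\beta}$ within distance $2^{1-j}$ of $\mathbb B^d$;
- $|K_0*F|\le B_k$ on $2\mathbb B^d$.

Now use the identity
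$$
K_J*K_J=K_0*K_0+\sum_{j=1}^J(K_j+K_{j-1})*(K_j-K_{j-1}).
$$
Move the first factor of each term onto $\nu$ and apply (7). For an absolute $C_1\ge1$ and every integer $J\ge0$, this yields
$$
\Big|\int F\,d\nu\Big|\le B_k\Big(2^{-J\beta}+C_1^\tau\epsilon\sum_{j=0}^J2^{j(\tau-\beta)}\Big).
$$

**Step 4: the choice of $J$.** If $\beta>\tau$, then $C_1^\tau\le C_1^{k+1}$ is absorbed in $B_k$. Letting $J\to\infty$ gives the bound $B_k\epsilon/(1\wedge(\beta-\tau))$.

If $\beta<\tau$, put $h=C_1\epsilon^{1/\tau}$. When $h\le1$, choose $J$ with $h\le2^{-J}<2h$. This gives the bound $B_k\epsilon^{\beta/\tau}/(1\wedge(\tau-\beta))$. When $h>1$, the same bound follows from $|F|\le B_k\le B_kh^\beta$ on the ball. Adding Step 1 completes the proof. ∎

### B.2 Upper bounds

The first bound does not involve the dimension. Its proof combines two familiar devices. One is resampling from the posterior of a Gaussian channel, as in El Alaoui and Montanari (2022). The other is the second-moment identity for Gaussian mixtures (Ingster and Suslina, 2003).

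**Proposition 1.** *If $\beta>1$, then $\omega_{d,\beta}(\epsilon)\lesssim L^{-k/2}$ for all $d$ and $0<\epsilon\le1$.*

*Proof.* Put $\sigma^2=2/L$. Let $X\sim(\mathcal P+\mathcal Q)/2$ and $Y=X+\sigma Z$, with $Z$ an independent standard normal vector. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Define
$$
g(x)=\int\varphi_\sigma(y-x)\,\mathbb E[T_{X'}(x)\mid Y=y]\,dy,
$$
so that $g(X)=\mathbb E[T_{X'}(X)\mid X]$.

Both $Y-X$ and $Y-X'$ have law $N(0,\sigma^2I_d)$. Each coordinate of $X-X'$ therefore has $L^k$ norm $\lesssim\sigma$. By (2) and Hölder's inequality,
$$
\Big|\int(f-g)\,d\nu\Big|\le2\,\mathbb E|f(X)-T_{X'}(X)|\le4\sum_{|\alpha|=k}a_\alpha\mathbb E|(X-X')^\alpha|\lesssim\sigma^k.
$$

Expand $\mathbb E[T_{X'}(x)\mid Y=y]=\sum_{|\gamma|\le k}c_\gamma(y)x^\gamma$. The definition of the Hölder norm gives $\sum_\gamma\|c_\gamma\|_\infty\le2^k$. Hence
$$
\Big|\int g\,d\nu\Big|\le2^k\max_{|\gamma|\le k}\|\varphi_\sigma*(x^\gamma\nu)\|_1.
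$$
By the Cauchy–Schwarz inequality,
$$
\|\varphi_\sigma*(x^\gamma\nu)\|_1^2\le\int\frac{(\varphi_\sigma*(x^\gamma\nu))^2}{\varphi_\sigma}=\iint x^\gamma z^\gamma e^{x\cdot z/\sigma^2}d\nu(x)\,d\nu(z).
$$
These double integrals are nonnegative. Every $x^\gamma z^\gamma$ with $|\gamma|\le k$ has coefficient at least 1 in the expansion of $(1+x\cdot z)^k$. So each of them is at most
$$
\iint(1+x\cdot z)^ke^{x\cdot z/\sigma^2}d\nu(x)\,d\nu(z)\lesssim L^2e^{L/2}\epsilon,
$$
where we applied (3) in $x$ for each fixed $z$. Since $\epsilon=e^{1-L}$, we conclude that $|\int g\,d\nu|\lesssim Le^{-L/4}\lesssim L^{-k/2}$. ∎

For small $\epsilon$ we need a finer construction. Gaussian smoothing is very accurate as long as the noise stays inside the ball. We therefore first push each point inward along a sign vector, which is cheap by (2). Both the push and the noise level are adapted to the $\ell^1$ norm of the point.

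**Proposition 2.** *Let $\beta>1$, $\tau\ge\beta+1$ and $0<h\le h_0:=1/(64k(k+1))$. Then*
$$
\omega_{d,\beta}(\epsilon)\lesssim d^{-\beta/2}h^\beta+d^{-k/2}h^{2\beta}+C^dh^{\beta-\tau}\epsilon.
$$

*Proof.* Extend $f$ by Lemma 3. Let $H_t$ denote convolution with $N(0,tI_d)$, and set
$$
S_\sigma=I-(I-H_{\sigma^2})^k.
$$
This is a linear combination of $H_{\sigma^2},\dots,H_{k\sigma^2}$. It reproduces polynomials of degree at most $k$, because $I-H_t$ lowers the degree by two.

**Step 1: smoothing in the interior.** We claim that
$$
1-|x|^2\ge2k(\sigma d^{1/4}+d\sigma^2)\quad\Longrightarrow\quad|f(x)-S_\sigma f(x)|\lesssim\sigma^\beta.\tag{8}
$$
Let $Z$ be standard normal and $0<u\le k\sigma^2$. Under the hypothesis, $x+\sqrt uZ\in\mathbb B^d$ whenever $x\cdot Z\le d^{1/4}$ and $|Z|^2\le2d$. It therefore leaves the ball with probability at most $p=e^{-\sqrt d/2}+e^{-cd}$.

Fix $\alpha$ with $|\alpha|=k$ and an index $i$ with $\alpha_i\ge1$. Let $Z'$ be $Z$ with its $i$th coordinate resampled. The Hermite polynomial $\mathrm{He}_\alpha(Z)$ has conditional mean zero given $Z'$. Hence
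$$
\partial^{2\alpha}H_uf(x)=u^{-k/2}\,\mathbb E\Big[\mathrm{He}_\alpha(Z)\big(\partial^\alpha f(x+\sqrt uZ)-\partial^\alpha f(x+\sqrt uZ')\big)\Big].
$$
The difference is at most $a_\alpha u^{s/2}|Z_i-Z_i'|^s$ when both points lie in the ball, and is always $\lesssim u^{s/2}|Z_i-Z_i'|^s$. By the Cauchy–Schwarz inequality,
$$
|\partial^{2\alpha}H_uf(x)|\lesssim u^{(s-k)/2}(a_\alpha+\sqrt p).
$$
Since $\Delta^k=\sum_{|\alpha|=k}(k!/\alpha!)\partial^{2\alpha}$ and $d^k\sqrt p\lesssim1$, we get $|\Delta^kH_uf(x)|\lesssim u^{(s-k)/2}$. The heat equation gives
$$
f-S_\sigma f=(-\tfrac12)^k\int_{[0,\sigma^2]^k}\Delta^kH_{t_1+\dots+t_k}f\,dt.
$$
To justify this identity, apply it to $H_\delta f$ and let $\delta\downarrow0$. The singularity is integrable because $(k-s)/2<k$. The integral is $\lesssim\sigma^{2k+s-k}=\sigma^\beta$, which proves (8).

**Step 2: extrapolation.** Put $b_l=(-1)^{l+1}\binom{k+1}{l}$. A difference of order $k+1$ annihilates $T_x$. So if $x$ and $x-(k+1)v$ lie in the ball, (2) gives
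$$
\Big|f(x)-\sum_{l=1}^{k+1}b_lf(x-lv)\Big|\lesssim|v|_\infty^k|v|^s.\tag{9}
$$
Let $\sigma_0=h/\sqrt d$, and apply (9) with $v=4k\sigma_0x$. Up to an error $\lesssim\sigma_0^\beta$, this expresses $\int f\,d\nu$ through integrals of $f$ against shrunken copies of $\nu$. By Lemma 1, we may assume from now on that $\mathcal P$ and $\mathcal Q$ are supported where
$$
1-|x|^2\ge4k\sigma_0.\tag{10}
$$

**Step 3: the approximant.** Let $\ell_j=2^{-j}\sqrt d$, and let $J$ be the first index with $\ell_J\le d^{1/4}$. For $0\le j\le J$, put
$$
\sigma_j=\frac{h\ell_j}{d},\qquad\kappa_j=8k\Big(hd^{-3/4}+\frac{h^2\ell_j}{d}\Big).
$$
For $j<J$ we have $\ell_j>d^{1/4}$, and hence
$$
\kappa_j\ell_j/4=2k(\sigma_jd^{1/4}+d\sigma_j^2),\qquad(k+1)\kappa_jd\le\ell_j/4.\tag{11}
$$

Given $x$, draw $Y_j=x+\sigma_jZ_j$ for $0\le j\le J$, with independent standard normal $Z_j$. Let $j_*$ be the first $j<J$ with $|Y_j|_1\ge\ell_j/2$, and set $V=\kappa_{j_*}\operatorname{sign}(Y_{j_*})$, with signs taken coordinatewise. If there is no such $j$, set $j_*=J$ and $V=0$. Define
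$$
G_{j,v}=\sum_{l=1}^{k+1}b_l(S_{\sigma_j}f)(\cdot-lv)-S_{\sigma_0}f,
$$
$$
g(x)=S_{\sigma_0}f(x)+\mathbb E\big[\mathbb I(|Y_{j_*}|_1\le2\ell_{j_*})\,G_{j_*,V}(x)\big].
$$

The function $G_{j,v}$ is the convolution of $f$ with a linear combination of Gaussian laws. These have means $0$ or $lv$ and coordinate variances in $[\sigma_j^2,k\sigma_0^2]$. We can therefore factor out $\varphi_{\sigma_j}$. The combination annihilates polynomials of degree at most $k$. So does the remaining factor, because Gaussian convolution is injective on polynomials. Every possible value $v$ of $V$ has $|v|\lesssim h$, and $\sigma_0\sqrt d=h$. Lemma 3 thus gives
$$
G_{j,v}=\varphi_{\sigma_j}*u_{j,v},\qquad\|u_{j,v}\|_\infty\lesssim h^\beta,\qquad\|f-S_{\sigma_0}f\|_\infty\lesssim h^\beta.\tag{12}
$$

**Step 4: the approximation error.** Fix $x$ satisfying (10). Let $E$ be the event that $|Z_j|_1\le2d$ for all $j$. By (12), its complement contributes $\lesssim(J+1)e^{-cd}h^\beta\lesssim\sigma_0^\beta$ to $|g(x)-f(x)|$.

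On $E$ we have $|Y_j-x|_1\le\ell_j/4$ for all $j$. If $j_*=0$, then $|x|_1\le\ell_0$. Otherwise the test failed at $j_*-1$, so $|x|_1\le3\ell_{j_*}/2$. In both cases the indicator in the definition of $g$ equals 1.

Next, on $E$ every point $x-lV$ with $1\le l\le k+1$ satisfies the hypothesis of (8) with $\sigma=\sigma_{j_*}$. If $j_*=J$, this follows from (10) and $\sigma_J\le hd^{-3/4}$. If $j_*=j<J$, then
$$
x\cdot\operatorname{sign}(Y_j)\ge|Y_j|_1-|Y_j-x|_1\ge\ell_j/4,
$$
and (11) gives
$$
|x-lV|^2\le1-l\kappa_j\ell_j/2+l^2\kappa_j^2d\le1-\kappa_j\ell_j/4,
$$
as required.

Since $2s\le\beta$,
$$
|V|_\infty^k|V|^s\le\kappa_0^\beta d^{s/2}\lesssim d^{-\beta/2}h^\beta+d^{-k/2}h^{2\beta}.
$$
Combining (8) and (9), we obtain
$$
|f(x)-g(x)|\lesssim d^{-\beta/2}h^\beta+d^{-k/2}h^{2\beta}.\tag{13}
$$

**Step 5: the integral of $g-S_{\sigma_0}f$.** Let $Y_j'$ be an independent copy of $Y_j$. By (12),
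$$
g(x)-S_{\sigma_0}f(x)=\sum_{j=0}^J\mathbb EU_j,\qquad U_j=\mathbb I(j_*=j,\ |Y_j|_1\le2\ell_j)\,u_{j,V}(Y_j').
$$
Here $U_j$ is a function of $(Y_0,\dots,Y_j,Y_j')$ that does not otherwise depend on $x$.

Let $\bar Y$ be the inverse-variance weighted mean of these observations. It has law $N(x,\bar\sigma_j^2I_d)$ with $\sigma_j/2\le\bar\sigma_j\le\sigma_j$. The residuals of the observations from $\bar Y$ are independent of $\bar Y$, and their joint law does not depend on $x$. Averaging over them gives $\mathbb EU_j=(\varphi_{\bar\sigma_j}*w_j)(x)$, for a fixed function $w_j$ with
$$
|w_j(y)|\lesssim h^\beta\,\mathbb P\big(|y+Y_j-\bar Y|_1\le2\ell_j\big).
$$
The $\ell^1$ ball of radius $2\ell_j$ has volume $(4\ell_j)^d/d!\le(4e\sigma_j/h)^d$. Minkowski's inequality and (5) now give
$$
\Big|\int\varphi_{\bar\sigma_j}*w_j\,d\nu\Big|\le\|w_j\|_2\,\|\varphi_{\bar\sigma_j}*\nu\|_2\lesssim C^dh^{\beta-d/2}\sigma_j^{-3/2}\epsilon.
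$$
As $\sigma_j\ge h/(2d)$ and $J+1\le C^d$, the sum over $j$ is $\lesssim C^dh^{\beta-\tau}\epsilon$.

**Step 6: the integral of $S_{\sigma_0}f$.** The factorization used for (12), together with the $L^2$ bound of Lemma 3, gives
$$
S_tf-S_{2t}f=\varphi_t*u,\qquad\|u\|_2\lesssim C^dd^{-d/4}(t\sqrt d)^\beta.
$$
For $t\le1$, (5) bounds the integral of this function against $\nu$ by $\lesssim C^d(t\sqrt d)^{\beta-\tau}\epsilon$. Telescope over $t=\sigma_0,2\sigma_0,\dots$, stopping when $t\sqrt d\in(1/2,1]$. The last term is $S_tf=\varphi_t*u$ with $\|u\|_2\lesssim\|f\|_2\lesssim C^dd^{-d/4}$, and it contributes $\lesssim C^d\epsilon$. Since $\tau-\beta\ge1$, the total is $\lesssim C^dh^{\beta-\tau}\epsilon$.

Together with (13) and Step 5, this proves the proposition. ∎

### B.3 Lower bounds

The first example places a quadratic phase on a well-separated subset of the integer lattice. The subset is found by a Gilbert–Varshamov argument.

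**Proposition 3.** *For all $d$ and $0<\epsilon\le1$, we have $\omega_{d,\beta}(\epsilon)\gtrsim d^{-\beta/2}\epsilon^{\beta/\tau}$. If $\beta\le1$, then $\omega_{d,\beta}(\epsilon)\gtrsim\epsilon^{\beta/\tau}$.*

*Proof.* Let $N\in\mathbb N$. Fix $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Fix also a probability density $\psi\in C_c^\infty((-1/2,1/2))$.

**Step 1: a separated set.** The number $M$ of points $z\in\mathbb Z^d$ with $|z|_1\le8d$ satisfies $8d<M\le2^d\binom{9d}{d}\le C^d$. Take a prime $p\in(M,2M]$. For uniformly random $a\in(\mathbb Z/p\mathbb Z)^d$, each nonzero such $z$ has $a\cdot z\equiv0$ with probability $1/p$. Hence we can fix $a$ for which this never happens.

Distinct points of a class $\Lambda=\{z\in\mathbb Z^d:a\cdot z\equiv r\}$ are then more than $8d$ apart in $\ell^1$. Put
$$
c_z=\cos\Big(\vartheta+\frac{|z|^2}{2N}\Big)\prod_i\chi(z_i/N),\qquad G(x)=\sum_{z\in\Lambda}c_z\prod_i\psi(x_i-z_i).
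$$
We have $\sum_n\chi(n/N)\ge N$ and $|\cos|+|\sin|\ge1$. So we can choose $r$ and $\vartheta\in\{0,\pi/2\}$ such that
$$
W:=\|G\|_1=\sum_{z\in\Lambda}|c_z|\ge N^d/(2p).
$$

**Step 2: hyperplane integrals.** Expand the indicator of $\Lambda$ in characters. This shows that $G$ is the real part of an average of unimodular multiples of functions $e^{i|x|^2/(2N)}\prod_jA_{w_j}(x_j)$, where $w_j\in\mathbb R$ and
$$
A_w(t)=\sum_{n\in\mathbb Z}\chi(n/N)\,e^{iwn}\,\psi(t-n)\,e^{-i(t^2-n^2)/(2N)}.
$$
With $\psi_N(u)=\psi(u)e^{-iu^2/(2N)}$, we have
$$
\hat A_w(\xi)=\sum_ne^{i(w-\xi)n}\chi(n/N)\,\hat\psi_N(\xi+n/N).
$$
The function $y\mapsto\chi(y)\hat\psi_N(\xi+y)$ has $C^2$ norm at most $C(1+|\xi|)^{-2}$. The trivial bound and two summations by parts give
$$
|\hat A_w(\xi)|\le\frac{CN}{(1+|\xi|)^2\,\big(1+N\operatorname{dist}(\xi-w,2\pi\mathbb Z)\big)^2}.
$$
Thus $\|\hat A_w\|_1\le C$, uniformly in $w$ and $N$. By Lemma 4, every hyperplane integral of $G$ is at most $C^dN^{(d-1)/2}$ in absolute value.

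**Step 3: the measures.** Let $v=(4,\dots,4)$, and let $\nu_0$ have density
$$
\frac{2G-G(\cdot-v)-G(\cdot+v)}{2W}.
$$
It has mass zero and total variation at most 2. It is supported in the ball of radius $R=6N\sqrt d$.

The second difference along $v$ of $(\theta\cdot x+b)_+$ is a tent function of $\theta\cdot x$, with integral $(\theta\cdot v)^2\le16d$. Hence, for all unit $\theta$ and real $b$,
$$
\Big|\int(\theta\cdot x+b)_+\,d\nu_0\Big|\le C^dN^{-(d+1)/2}.
$$
The image $\nu$ of $\nu_0$ under $x\mapsto x/R$ therefore has ReLU-IPM at most $C^dN^{-\tau}$.

**Step 4: the discriminator.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,2]$ and 0 on $[3,\infty)$. Set
$$
\Psi(x)=\zeta\Big(\frac1d\sum_i\sqrt{1+x_i^2}\Big),\qquad F=\sum_{z\in\Lambda}\operatorname{sign}(c_z)\,\Psi(\cdot-z).
$$
The support of $\Psi$ lies in $\{|x|_1\le3d\}$, so the summands have disjoint supports. For $z\in\Lambda$, we have $F=\operatorname{sign}(c_z)$ on $z+[-\frac12,\frac12]^d$ and $F=0$ on $z\pm v+[-\frac12,\frac12]^d$. Hence $\int F\,d\nu_0=1$.

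Suppose $|\alpha|\le k+1$ and $\alpha$ has $q$ nonzero entries. Every term in the chain rule for $\partial^\alpha\Psi$ carries at least $q$ factors $1/d$, so $\|\partial^\alpha F\|_\infty\lesssim d^{-q}$. There are $\lesssim d^q$ such multi-indices. Therefore
$$
\sum_{|\alpha|\le k+1}\|\partial^\alpha F\|_\infty\lesssim1.
$$
The $s$-Hölder seminorm of a function $g$ on $\mathbb R^d$ is at most $2\|g\|_\infty+\sum_i\|\partial_ig\|_\infty$. It follows that $\|F(R\,\cdot)\|_{\mathcal H_d^\beta}\lesssim(N\sqrt d)^\beta$. If $\beta\le1$, the estimate $|\nabla F|\le C/\sqrt d$ improves this to $\lesssim N^\beta$.

Finally, take $N=\lceil C\epsilon^{-1/\tau}\rceil$, with $C$ large enough that the ReLU-IPM is at most $\epsilon$. ∎

The second example uses disjoint caps of the ball.

**Proposition 4.** *There is an absolute $c_0\in(0,1)$ such that, for all $m\in\mathbb N$ and $0<h\le1$,*
$$
\omega_{m,\beta}\big(5h^{-1/2}(h/c_0)^{m/2}\big)\gtrsim m^{-k/2}h^{2\beta}.
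$$

*Proof.* Project the cube $m^{-1/2}[1/2,1]^m$ radially onto $\mathbb S^{m-1}$. Let $u_1,\dots,u_M$ be a maximal $h$-separated subset of the image. Then $|u_j|_\infty\le2/\sqrt m$. The cube is covered by $M\lceil1/h\rceil$ balls of radius $2h$ centred on the rays through the $u_j$. Comparing volumes gives $M\ge h(c_0/h)^m$.

For independent random signs $\varsigma_j$, let
$$
\nu=\frac1M\sum_j\varsigma_j(\delta_{u_j}-\delta_0).
$$
The contraction inequality (Ledoux and Talagrand, 1991) says that composing with a 1-Lipschitz map fixing zero at most doubles an absolute Rademacher average. It bounds the expected ReLU-IPM of $\nu$ by
$$
\frac2M\,\mathbb E\Big|\sum_j\varsigma_ju_j\Big|+\frac3M\,\mathbb E\Big|\sum_j\varsigma_j\Big|\le\frac5{\sqrt M}.
$$
Fix signs for which the ReLU-IPM is at most $5/\sqrt M$. With $\zeta$ as above, put
$$
F(x)=\sum_j\varsigma_j\,\zeta\big(2+16h^{-2}(1-u_j\cdot x)\big).
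$$
On the ball, $|x-u_j|^2\le2(1-u_j\cdot x)$, so the summands have disjoint supports there. Also $F(u_j)=\varsigma_j$ and $F(0)=0$. Thus $\int F\,d\nu=1$.

For $|\alpha|\le k$, we have on the ball
$$
|\partial^\alpha F|\lesssim(h^2\sqrt m)^{-|\alpha|},\qquad|\nabla\partial^\alpha F|\lesssim h^{-2}(h^2\sqrt m)^{-|\alpha|}.
$$
Interpolating between these bounds and summing over $\alpha$ gives $\|F\|_{\mathcal H_m^\beta}\lesssim m^{k/2}h^{-2\beta}$. ∎

### B.4 The critical case

We prove part 3 of Theorem 1. Here $d=2\beta-3$, so constants may depend on $d$.

**Upper bound.** Extend $f$ by Lemma 3. By (4), $|\int g\,d\nu|\lesssim\epsilon\|g\|_{H^\tau}$ for every $g\in H^\tau(\mathbb R^d)$. If $d$ is odd, then $s=1$ and $\|f\|_{H^\tau}\lesssim1$, which gives the claim.

If $d$ is even, let $\hat f_j(\xi)=\psi(2^{-j}\xi)\hat f(\xi)$, where $\psi$ is a smooth radial cutoff equal to 1 on $\mathbb B^d$ and supported in $2\mathbb B^d$. Lemma 3 gives
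$$
\|f-f_j\|_\infty+\|f-f_j\|_2\lesssim2^{-j\beta}.
$$
Each dyadic frequency shell therefore contributes $\lesssim1$ to the squared $H^\tau$ norm, and $\|f_J\|_{H^\tau}\lesssim\sqrt{J+1}$. Taking $J=\lceil L\rceil$ gives $|\int f\,d\nu|\lesssim\epsilon\sqrt L$.

**Lower bound.** By Lemma 1, only even $d$ and small $\epsilon$ need attention. Let
$$
J=\lfloor\tau^{-1}\log_4(1/\epsilon)\rfloor,\qquad\delta=c_dJ^{-1/(d-1)}\le1/8.
$$
For small enough $c_d$, there are unit vectors $v_j$, $J<j\le2J$, with $|v_i\pm v_j|>8\delta$ for $i\ne j$. Fix a smooth, nonzero $\chi\ge0$ supported in the open unit ball, and put
$$
\Phi_j=2^j\big(v_j\cdot x+\delta|x|^2/2\big),\qquad F=\sum_j2^{-j\beta}\cos\Phi_j,\qquad G=\chi\sum_j2^{j(d-1)/2}\cos\Phi_j.
$$
Here $s=1/2$, and $\sum_j2^{-j/2}(1\wedge2^jt)\lesssim\sqrt t$. Hence $\|F\|_{\mathcal H_d^\beta}\lesssim1$. Also $\|\Delta G\|_1\lesssim4^{J\tau}\le1/\epsilon$.

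Expand $-\int F\Delta G=-\int G\Delta F$. The nonoscillating terms sum to
$$
\tfrac12\sum_j\int\chi\,|v_j+\delta x|^2dx\gtrsim J.
$$
Every other term has phase $2\Phi_j$, or $\Phi_j\pm\Phi_i$ with $i<j$. After division by $2^j$, such a phase has bounded derivatives and gradient of length at least $1/4$ on the ball. Its amplitude is $2^{O(J)}$ times a function with bounded derivatives. Repeated integration by parts shows that these terms sum to $o(1)$ as $J\to\infty$. Thus $-\int F\Delta G\gtrsim J$.

Next,
$$
\int(\theta\cdot x-u)_+\,\Delta G\,dx=\int_{\{\theta\cdot x=u\}}G.
$$
By Lemma 4 with $N=(2^j\delta)^{-1}$, each summand of $G$ contributes $\lesssim\delta^{-(d-1)/2}\lesssim\sqrt J$.

For all but at most one $j$, the component of $v_j$ orthogonal to $\theta$ has length at least $2\delta$. For such $j$, let $e$ be the direction of that component. Then $\partial_e\Phi_j\ge2^j\delta=\partial_e^2\Phi_j$ on the ball. Integrating by parts $d$ times along $e$ bounds the contribution by $\lesssim2^{j(d-1)/2}(2^j\delta)^{-d}$, and these bounds sum to $\lesssim1$. Every hyperplane integral of $G$ is therefore $\lesssim\sqrt J$.

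For a small $c_d'>0$, the measure with density $-c_d'\epsilon J^{-1/2}\Delta G$ has mass zero, total variation at most 2 and ReLU-IPM at most $\epsilon$. Its integral against $F$ is $\gtrsim\epsilon\sqrt J\asymp\epsilon\sqrt L$. ∎

### B.5 Proof of Theorem 1 and Corollary 1

Since $2\tau$ is an integer, a nonzero value of $|\beta-\tau|$ is bounded below in terms of $\beta$ alone. Parts 1 and 4 thus follow from Theorem 2, Proposition 3 and Lemma 1. Part 3 was proved in Appendix B.4. For part 2, put $t=\epsilon^{1/\tau}$.

**Upper bound.** If $\tau<\beta+1$, then $d\lesssim1$ and Theorem 2 suffices. Otherwise, choose $A=A(\beta)$ such that $A^\tau\ge C^dd^{\beta/2}$ for all $d$, with $C$ as in Proposition 2.

If $h=At\le h_0$, that proposition gives $\omega_{d,\beta}(\epsilon)\lesssim d^{-\beta/2}t^\beta+d^{-k/2}t^{2\beta}$. If $At>h_0$, then $t\gtrsim1$, and Proposition 1 gives $\omega_{d,\beta}(\epsilon)\lesssim L^{-k/2}t^{2\beta}$. Either bound implies the claim.

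**Lower bound.** Proposition 3 supplies the first term. For the second we distinguish three cases.

- Suppose $L\le d$. Use Proposition 4 with $m=\lceil L\rceil$ and $h=c_0e^{-2}$. The argument of the modulus is at most $C\epsilon$, so Lemma 1 gives $\omega_{d,\beta}(\epsilon)\gtrsim L^{-k/2}$.
- Suppose $L>d$ and $t\ge1/d$. Use Proposition 4 with $m=d$ and $h=c_0t/4$. The argument is at most $C2^{-d}t^{-2}\epsilon\le C\epsilon$, so $\omega_{d,\beta}(\epsilon)\gtrsim d^{-k/2}t^{2\beta}$.
- Suppose $L>d$ and $t<1/d$. Then the second term is at most the first.

This proves Theorem 1. In Corollary 1, the lower bound follows by letting $d\to\infty$ in parts 1 and 2. The upper bound is Proposition 1 when $k\ge1$, and is trivial when $k=0$. ∎

### B.6 Proof of Corollary 2

We follow the error decomposition of Park et al. (2025), using a Rademacher bound in place of their covering argument.

Let $u=\pi/(1-\pi)$. The normalized weights $\tilde w_i\propto(1-T_i)u(X_i)$ are feasible, because $\eta<u<1/\eta$. Put $\xi_i=(1-T_i)u(X_i)-T_i$. Then $\mathbb E[\xi_i\mid X_i]=0$ and $|\xi_i|\le1/\eta$. For every neuron $g\in\mathcal F_{\rm ReLU}$,
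$$
n_1\sum_i\tilde w_ig(X_i)-\sum_iT_ig(X_i)=\sum_i\xi_ig(X_i)-\Big(\sum_i\xi_i\Big)\sum_i\tilde w_ig(X_i).
$$
We have $0\le g\le2$ and $|X_i|\le1$. By symmetrization and contraction, the expected supremum over $g$ of the absolute value of the right side is at most $C\sqrt n/\eta$, in every dimension. Also $n_0\wedge n_1\ge\eta n/2$ with probability tending to one.

The ReLU-IPM attained by $\tilde w$, and hence by $\hat w$, is therefore $O_p(n^{-1/2})$. By Lemma 1,
$$
\frac1{n_1}\sum_{T_i=1}m_0(X_i)-\sum_{T_i=0}\hat w_im_0(X_i)=O_p\big(\omega_{d,\beta}(n^{-1/2})\big).
$$
The rest of the error is
$$
\frac1{n_1}\sum_{T_i=1}\big(Y_i-m_0(X_i)-{\rm ATT}\big)-\sum_{T_i=0}\hat w_i\big(Y_i-m_0(X_i)\big).
$$
Given the treatments, the first sum is centred with variance $O(1/n_1)$. Given the treatments and covariates, the second is centred with variance at most $KM/n_0$. Both are $O_p(n^{-1/2})$. Lemma 1 and Corollary 1 complete the proof. ∎
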